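# Conditioning of the blocks in the two-level orthogonal Arnoldi procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backward error bound of Ravibabu (2019) for the two-level orthogonal Arnoldi (TOAR) procedure contains a constant $\zeta_1$, the norm of the pseudoinverses of the two blocks $U_{k,1},U_{k,2}$ of the Arnoldi basis. We ask how large this constant is, in exact arithmetic and for the usual starting vector $r_{-1}=0$. For Rayleigh damping that is proportional to the mass or to the stiffness, $\|U_{k,2}^\dagger\|$ grows exponentially until deflation occurs, and we find the sharp rate. This growth is fragile. After a Gaussian perturbation of size $\varepsilon\le1$ of any coefficient matrices of order $n\ge 12$, we have $\|U_{k,2}^\dagger\|=O(1/\varepsilon)$ for all $k\le n/2$, except with probability exponentially small in $n$. The implied constant depends only on the norm of the companion matrix. For a well-conditioned companion matrix, $\zeta_1$ then equals the reciprocal of a GMRES residual, up to a factor $O(1/\varepsilon)$.

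*Keywords:* Second-order Krylov subspace, TOAR, SOAR, Smoothed analysis, Rayleigh damping.

## 1. Introduction

Quadratic eigenvalue problems and second-order dynamical systems arise throughout structural mechanics and acoustics; see Tisseur & Meerbergen (2001). Large problems are often reduced by projection onto a second-order Krylov subspace. The second-order Arnoldi (SOAR) method of Bai & Su (2005) builds an orthonormal basis $Q_k$ of this subspace, but it relies on a triangular matrix that can be very ill-conditioned. The TOAR method avoids that matrix by storing an orthonormal Arnoldi basis of the linearization as two blocks, $Q_kU_{k,1}$ and $Q_kU_{k,2}$.

Lu, Su & Bai (2016) proved that TOAR is backward stable with respect to the linearization. Meerbergen & Pérez (2018) obtained a mixed forward-backward result with respect to the coefficient matrices. Ravibabu (2019) transferred the rounding errors to the coefficients through the pseudoinverses of the individual blocks. His bound is proportional to a constant $\zeta_1$ that measures these pseudoinverses. The constant enters as an assumption, and in one experiment he reports that it is of order $10^{11}$. Although the stacked blocks have orthonormal columns, we know of no estimate for either block alone.

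In this paper, we ask whether a large $\zeta_1$ is an accident of the data or a feature of the method. We work in exact arithmetic with $r_{-1}=0$, as in model order reduction. The answer is different for the two blocks.

* The norm $\|U_{k,1}^{-1}\|$ is also the norm of the SOAR basis. Up to the norm of the companion matrix, it is at least the reciprocal of the GMRES residual $\rho_k$ of the linearization (Lemma 2).
* For Rayleigh damping, and before deflation, $\|U_{k,2}^\dagger\|$ grows at least at an explicit rate $\varrho$, and this rate is attained (Theorem 1 and Example 1). We have $\varrho>1$ for mass-proportional and for stiffness-proportional damping. The latter is the type used in the experiment just mentioned.
* For any coefficient matrices of order $n\ge12$, a Gaussian perturbation of size $\varepsilon\le 1$ caps $\|U_{k,2}^\dagger\|$ at $O(1/\varepsilon)$ for all $k\le n/2$, with overwhelming probability (Theorem 2). The bound grows with neither $k$ nor $n$, and its order in $\varepsilon$ is optimal.

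The third statement is the main result. It is a smoothed analysis in the sense of Sankar, Spielman & Teng (2006), and its conclusion resembles the bound of Rudelson & Vershynin (2009) for a tall matrix with independent entries. Here, however, the matrix comes from orthogonalizing polynomials of degree up to $k$ in the random entries. For comparison, the lower bounds of Chen et al. (2025) on the singular values of random block Krylov matrices, a different model, are exponentially small in the depth. Our proof uses an exact density for the Krylov sequence, and integrates by parts along a vector field adapted to the Arnoldi basis. For Wishart matrices, integration by parts goes back to Stein and Haff (1979), and moment recursions were used to bound extreme eigenvalues by Haagerup & Thorbjørnsen (2003).

Section 2 recalls the two methods and relates the two blocks. Section 3 treats Rayleigh damping, and Section 4 contains the smoothed analysis. Section 5 gives examples on sharpness, and Section 6 concludes.

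## 2. SOAR and TOAR methods

All matrices are real. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Let $A,B\in\mathbb R^{n\times n}$, $r_{-1}=0$ and $\|r_0\|=1$, and put
$$r_j=Ar_{j-1}+Br_{j-2},\qquad L=\begin{bmatrix}A&B\\ I&0\end{bmatrix},\qquad v_1=\begin{pmatrix}r_0\\0\end{pmatrix},\qquad \Pi=I-r_0r_0^T .$$
We say that there is *no deflation up to step $k$* if $r_0,\dots,r_{k-1}$ are linearly independent. In that case let $Q_k$ be an orthonormal basis of their span. The Arnoldi basis $V_k=[v_1,\dots,v_k]$ of the Krylov subspace $\mathcal K_k=\mathcal K_k(L,v_1)$ has the form
$$V_k=\begin{bmatrix}W_k\\ Z_k\end{bmatrix}=\begin{bmatrix}Q_kU_{k,1}\\ Q_kU_{k,2}\end{bmatrix},\qquad LV_{k-1}=V_kH_{k-1},$$
where $H_{k-1}=(h_{ij})$ is a $k\times(k-1)$ unreduced Hessenberg matrix. We denote the columns of $W_k$ and $Z_k$ by $w_j$ and $z_j$. The lower block row of the Arnoldi relation reads
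$$W_{k-1}=Z_kH_{k-1}. \tag{2.1}$$
In exact arithmetic, the least admissible value of the constant $\zeta_1$ of Ravibabu (2019) for the basis $V_k$ is
$$\zeta(k)=\left\|\begin{bmatrix}U_{k,1}^\dagger\\ U_{k,2}^\dagger\end{bmatrix}\right\| .$$
It lies between $\max_i\|U_{k,i}^\dagger\|$ and $\sqrt2\max_i\|U_{k,i}^\dagger\|$.

**Lemma 1.** *Suppose that there is no deflation up to step $k\ge2$. Then $z_1=0$, $z_2=r_0/h_{21}$, and*
$$\|U_{k,2}^\dagger\|=\frac1{\sigma_{\min}([z_2,\dots,z_k])}=\max\left\{\frac{\|x\|}{\|z\|}:\ 0\neq x=\begin{pmatrix}w\\ z\end{pmatrix}\in\mathcal K_k,\ x\perp v_1\right\}.$$
*This quantity is nondecreasing in $k$. The SOAR basis $\begin{bmatrix}Q_k\\P_k\end{bmatrix}$ of $\mathcal K_k$ has norm $\|U_{k,1}^{-1}\|$.*

*Proof.* The formula for $z_2$ is the first column of (2.1). The vectors $z_2,\dots,z_k$ span the same space as $r_0,\dots,r_{k-2}$, so they are independent. This gives the formulas for $\|U_{k,2}^\dagger\|$ and the monotonicity. The only basis of $\mathcal K_k$ with upper block $Q_k$ is $V_kU_{k,1}^{-1}$. ∎

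*Remark 1.* The Arnoldi basis is unique up to signs, so $\zeta(k)$ depends only on the data. Ravibabu (2019) also asks that $U_{k,1}$ have orthogonal columns. This too is a condition on the data, and we do not assume it. For $k\ge3$ it requires $z_2\perp z_3$. Since $w_2=h_{22}z_2+h_{32}z_3$ is orthogonal to $r_0$, this happens only if $h_{22}=0$.

Let $\rho_k=\min_{x\in\mathcal K_k}\|v_1-Lx\|$ be the GMRES residual for $Lx=v_1$. The next lemma reduces the first block to the second. It adapts a known relation between GMRES residuals and the conditioning of Krylov bases; see Liesen, Rozložník & Strakoš (2002).

**Lemma 2.** *If there is no deflation up to step $k+1$, then $\|U_{k,1}^{-1}\|\ge 1/(\|L\|\rho_k)$. If $B$ is also nonsingular, then*
$$\|U_{k,1}^{-1}\|\le \|L^{-1}\|\,\|U_{k+1,2}^\dagger\|/\rho_k,$$
*and every singular value of $U_{k,1}$ but the smallest is at least $1/(\|L^{-1}\|\|U_{k+1,2}^\dagger\|)$.*

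*Proof.* Let $H_k=OT$ be a thin QR decomposition. The singular values of $T$ are those of $LV_k$. Let $o^T$ be the first row of $O$, and let $O'$ consist of the other rows. Then $O'^TO'=I-oo^T$ and $1-\|o\|^2=\rho_k^2$, so $O'$ has singular values $1,\dots,1,\rho_k$. By (2.1),
$$W_k=[z_2,\dots,z_{k+1}]\,O'\,T .$$
The singular values of the first factor lie in $[1/\|U_{k+1,2}^\dagger\|,\,1]$. Those of $T$ are at most $\|L\|$, and at least $1/\|L^{-1}\|$ when $B$ is nonsingular. The claims follow. ∎

## 3. Growth under Rayleigh damping

Consider the system $M\ddot x+D\dot x+Kx=fu$, with $M,K$ symmetric positive definite and
$$D=\alpha M+\beta K,\qquad \alpha,\beta\ge0,\quad \alpha\beta<1 .$$
For an expansion point $s_0>0$, put $\tilde K=s_0^2M+s_0D+K$, $A=-\tilde K^{-1}(2s_0M+D)$ and $B=-\tilde K^{-1}M$. The vector $r_0$ is the normalization of $\tilde K^{-1}f$. It is known that $Q_k$ then spans an ordinary Krylov subspace (Beattie & Gugercin, 2005). We need the finer structure of $\mathcal K_k$. Define
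$$\gamma=\frac{\sqrt{1-\alpha\beta}}{1+\beta s_0},\qquad \eta=\frac{2s_0+\alpha+\beta s_0^2}{1+\beta s_0},\qquad X=\frac{\eta^2B+(1+\gamma^2)I}{2\gamma}.$$
Direct substitution gives $A=\eta B-\frac{\beta}{1+\beta s_0}I$, and hence $2I+\eta A=2\gamma X$.

For a polynomial $p$, write $[p]=p(X)r_0$ and
$$(\mathcal Sp)(x)=\frac1\pi\int_{-1}^1\frac{p(x)-p(y)}{x-y}\sqrt{1-y^2}\,dy,\qquad m(p)=\frac1\pi\int_{-1}^1p(y)\sqrt{1-y^2}\,dy .$$
The Chebyshev polynomials $u_j$ of the second kind satisfy $\mathcal Su_j=u_{j-1}$, where $u_{-1}=0$. In this section we assume that there is no deflation up to step $k$, and we put
$$b_k=\max_{\deg p\le k-2}\frac{\|\Pi[\mathcal Sp]\|}{\|[p]\|},\qquad \delta=\|\Pi Xr_0\|>0,\qquad c_0=1+\frac{2\gamma\|X\|+1}{\eta}.$$

**Lemma 3.** $\big|\,\|U_{k,2}^\dagger\|-\gamma b_k/\eta\,\big|\le c_0$.

*Proof.* Let $\tilde L=(I+\eta L)/\gamma$. Since $A$ and $B$ commute, $L^2=\operatorname{diag}(A,A)L+\operatorname{diag}(B,B)$. This becomes
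$$\tilde L^2=2\operatorname{diag}(X,X)\tilde L-I .$$
Hence the lower block of $\tilde L^{j+1}v_1$ is $(\eta/\gamma)[u_j]$. The upper block of any vector $x$ is the lower block of $Lx=(\gamma\tilde L-I)x/\eta$. So the upper block of $\tilde L^{j+1}v_1$ is
$$[u_{j+1}]-\gamma^{-1}[u_j]=(2X-\gamma^{-1}I)[u_j]-[\mathcal Su_j].$$
The vectors of $\mathcal K_k$ orthogonal to $v_1$ are therefore those with blocks
$$w=\Pi(2X-\gamma^{-1}I)[p]-\Pi[\mathcal Sp],\qquad z=(\eta/\gamma)[p],\qquad \deg p\le k-2 .$$
Now apply Lemma 1. ∎

**Lemma 4.** *If $\deg p\le k-4$, then $|m(p)|\le 6\|X\|^2b_k\|[p]\|/\delta$.*

*Proof.* The definitions give
$$[\mathcal S(xp)]=X[\mathcal Sp]+m(p)r_0. \tag{3.1}$$
First let $\deg p\le k-3$, and write $[\mathcal Sp]=\xi r_0+\Pi[\mathcal Sp]$. Applying $\Pi$ to (3.1) yields $|\xi|\delta\le2\|X\|b_k\|[p]\|$. As $\delta\le\|X\|$, we get
$$\|[\mathcal Sp]\|\le3\|X\|b_k\|[p]\|/\delta .$$
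For $\deg p\le k-4$, this estimate applies to both $p$ and $xp$. Insert the two estimates in (3.1). ∎

Suppose that the natural frequencies, that is, the square roots of the eigenvalues of $M^{-1}K$, lie in $[\omega_1,\omega_2]$ with $0<\omega_1<\omega_2$. The eigenvalues of $X$ then lie in $\mathcal I=[x(\omega_1),x(\omega_2)]$, where
$$x(\omega)=\frac1{2\gamma}\left(1+\gamma^2-\frac{\eta^2}{s_0^2+\alpha s_0+(1+\beta s_0)\omega^2}\right).$$
The matrix $\tilde K^{1/2}X\tilde K^{-1/2}$ is symmetric. Thus $\|[p]\|\le\kappa\max_{\mathcal I}|p|$, where $\kappa^2$ is the condition number of $\tilde K$. Let $\varphi$ be an affine map of $\mathcal I$ onto $[-1,1]$, and put
$$y_*=\max\{1,|\varphi(-1)|,|\varphi(1)|\},\qquad \varrho=y_*+\sqrt{y_*^2-1}.$$
We have $\varrho>1$ unless $\mathcal I$ contains $[-1,1]$. In particular, $\varrho>1$ if $\alpha=0$, since then $x(0)=-1$. Also $\varrho>1$ if $\beta=0$, since then $x(\infty)=1$.

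**Theorem 1.** *Under the assumptions of this section, let $k\ge6$ and $\varrho>1$. There is an absolute constant $c>0$ such that*
$$\|U_{k,2}^\dagger\|\ \ge\ \frac{c\,\gamma\,\delta}{\eta\,\kappa\|X\|^2}\,\frac{\varrho^{\,k-5}}{k^3}-c_0 .$$
*If $\max_{\mathcal I}|p|\le\Gamma\|[p]\|$ for all $p$ of degree at most $k-2$, then also*
$$\|U_{k,2}^\dagger\|\ \le\ \frac{\gamma\kappa}{2\eta}\,\Gamma k^2\varrho^{\,k}+c_0 .$$

*Proof.* Let $j=\lfloor(k-4)/2\rfloor$ and $g=\cos(j\arccos\varphi)$, the Chebyshev polynomial of degree $j$ for $\mathcal I$. Then $\|[g^2]\|\le\kappa$ and $\max_{[-1,1]}|g|\ge\varrho^j/2$. By Markov's inequality, $|g|\ge\varrho^j/4$ on a subinterval of $[-1,1]$ of length $1/(2j^2)$. The integral of $\sqrt{1-y^2}$ over such an interval is at least a constant times $j^{-3}$. So $m(g^2)$ is at least a constant times $\varrho^{k-5}/k^3$. Lemmas 3 and 4 give the lower bound.

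For the upper bound, let $\mathcal J$ be the convex hull of $\mathcal I\cup[-1,1]$. The extremal growth of Chebyshev polynomials gives $\max_{\mathcal J}|p|\le\varrho^k\Gamma\|[p]\|$. Since $\mathcal J$ has length at least 2, Markov's inequality gives
$$\max_{\mathcal I}|\mathcal Sp|\le\tfrac12\max_{\mathcal J}|p'|\le\tfrac12k^2\varrho^k\Gamma\|[p]\| .$$
Thus $b_k\le\kappa k^2\varrho^k\Gamma/2$, and Lemma 3 completes the proof. ∎

## 4. Smoothed analysis

Fix $A_0,B_0\in\mathbb R^{n\times n}$ and a unit vector $r_0$. Let $L_0$ be the companion matrix of $A_0,B_0$, and put $\ell=\|L_0\|\ge1$. From now on
$$[A\ \ B]=[A_0\ \ B_0]+\frac{\varepsilon}{\sqrt n}\,G,\qquad 0<\varepsilon\le1, \tag{4.1}$$
where $G\in\mathbb R^{n\times2n}$ has independent standard normal entries.

We use the following bound of Davidson & Szarek (2001): the norm of an $n\times j$ standard Gaussian matrix exceeds $\sqrt n+\sqrt j+t$ with probability at most $e^{-t^2/2}$. In particular,
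$$\|L-L_0\|\le4\varepsilon\quad\text{with probability at least }1-e^{-n}. \tag{4.2}$$
Throughout this section, $n\ge12$, $3\le k\le n/2$, $d=k-2$ and $q=\lfloor n/12\rfloor$.

### 4.1 The density of the Krylov sequence and a vector field

We treat $R=[r_1,\dots,r_{k-1}]$ as the independent variable. Put
$$\mathbf R=[0,r_0,R],\qquad J_0=\begin{bmatrix}I_k\\0\end{bmatrix},\qquad J_1=\begin{bmatrix}0\\I_k\end{bmatrix},\qquad Y=\begin{bmatrix}\mathbf RJ_1\\ \mathbf RJ_0\end{bmatrix},$$
where $J_0,J_1$ are $(k+1)\times k$. The columns of $Y$ are $v_1,Lv_1,\dots,L^{k-1}v_1$.

Let $\Omega$ be the open set of $R$ for which $Y$ has rank $k$. On $\Omega$ we have $V_k=YC$, where $C$ is upper triangular with positive diagonal and depends smoothly on $R$. For a $k\times k$ matrix, a subscript $k-1$ denotes the leading principal submatrix of that order. Then $H=H_{k-1}=C^{-1}JC_{k-1}$, where $J$ is the $k\times(k-1)$ downward shift. So $H$ is also a smooth function of $R$, as is
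$$E=W_kH-[A_0\ \ B_0]V_{k-1}.$$
Define
$$\nu=\|E\|/\varepsilon,\qquad \Lambda=\ell(1+\nu),\qquad \Theta=\ell^2(1+\nu)^3/\varepsilon .$$
Since $V_kH=L_0V_{k-1}+\begin{bmatrix}E\\0\end{bmatrix}$, we have $\|H\|\le\Lambda$. Also $1\le\Lambda\le\Lambda^2\le\Theta$.

The first step is the familiar fact that a Gaussian matrix, applied to adaptively chosen orthonormal vectors, returns independent Gaussian vectors.

**Lemma 5.** *Almost surely there is no deflation up to step $n$. The matrix $\sqrt n\,E/\varepsilon$ is standard Gaussian, and $R$ has the density*
$$\mathcal D(R)=\mathrm{const}\cdot(\det C_{k-1})^n\exp\!\Big(-\frac n{2\varepsilon^2}\|E\|_F^2\Big).$$
*Moreover, $\|1+\nu\|_{L^n}\le c_1$ for an absolute constant $c_1$.*

*Proof.* Suppose that $r_0,\dots,r_{j-1}$ are independent. They determine $v_1,\dots,v_j$, and they depend on $G$ only through $Gv_1,\dots,Gv_{j-1}$. Since $v_j$ is a unit vector orthogonal to $v_1,\dots,v_{j-1}$, the vector $Gv_j$ is conditionally standard Gaussian. Now
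$$r_j=C_{jj}^{-1}\big([A_0\ \ B_0]v_j+\varepsilon n^{-1/2}Gv_j\big)+\text{a vector determined by }r_0,\dots,r_{j-1}.$$
Thus $r_j$ is conditionally Gaussian with covariance $\varepsilon^2I/(nC_{jj}^2)$. For $j<n$ it lies almost surely outside the span of its predecessors.

The $j$th column of $E$ is $\varepsilon n^{-1/2}Gv_j$, so multiplying the conditional densities gives $\mathcal D$. The last claim follows from $\mathbb P(\nu>2+t)\le e^{-nt^2/2}$. ∎

Let $\hat Z=\Pi[z_3,\dots,z_k]$, viewed as an $(n-1)\times d$ matrix. Denote its singular values by $\sigma_i\le1$. Fix $\tau>0$ and an integer $a$ with $1\le a\le q$, and set
$$\mu_i=\sigma_i^2+\tau,\qquad \psi_b=\sum_{i=1}^d\mu_i^{-b}\quad(b\ge0),\qquad \Xi=\Xi(\hat Z)=\hat Z(\hat Z^T\hat Z+\tau I)^{-a}.$$
Then $\psi_0=d$ and $\|\Xi\|_F\le\|\Xi\|_*\le\psi_{a-1/2}$. Moving $\hat Z$ in the direction $\Xi$ pushes its small singular values away from zero. We write $\Xi'$ for the derivative of the map $\Xi$.

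**Lemma 6.** *We have*
$$\operatorname{tr}\Xi'\ \ge\ (n-1-d-a)\psi_a-\sum_{b=1}^{a-1}\psi_b\psi_{a-b}.$$
*The linear map $\Delta\mapsto\Xi'[\hat Z\Delta]$, defined on $d\times d$ matrices, has nuclear norm at most $2\sum_{b=1}^{a}\psi_{b-1/2}\psi_{a-b}$.*

*Proof.* Choose orthonormal bases in which $\hat Z$ is diagonal. Put $\phi_{ij}=\sum_{b=0}^{a-1}\mu_i^{-b-1}\mu_j^{b-a}$, and let $\circ$ be the entrywise product. Then
$$\Xi'[\Delta]=\Delta\operatorname{diag}(\mu_j^{-a})-\hat Z\big(\phi\circ(\hat Z^T\Delta+\Delta^T\hat Z)\big).$$
Therefore
$$\operatorname{tr}\Xi'=(n-1)\psi_a-\sum_{i,j}\sigma_i^2\phi_{ij}-\sum_i\sigma_i^2\phi_{ii}.$$
The first claim follows from $\sigma_i^2\le\mu_i$.

Only the first $d$ rows of $\Xi'[\hat Z\Delta]$ can be nonzero, and its $(i,j)$ entry is
$$\sigma_i(\mu_j^{-a}-\sigma_i^2\phi_{ij})\,\Delta_{ij}-\sigma_i\sigma_j^2\phi_{ij}\,\Delta_{ji}.$$
In the first coefficient, $\mu_j^{-a}$ combines with the term $b=0$ of $\phi_{ij}$ to give $\sigma_i\tau\mu_i^{-1}\mu_j^{-a}\le\mu_j^{1/2-a}$. So the modulus of that coefficient is at most
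$$\mu_j^{1/2-a}+\sum_{b=1}^{a-1}\mu_i^{1/2-b}\mu_j^{b-a}.$$
The modulus of the second coefficient is at most $\sum_{b=1}^{a}\mu_i^{1/2-b}\mu_j^{b-a}$. The nuclear norm is at most the sum of the moduli of all coefficients. Summing over $i$ and $j$ proves the second claim. ∎

We now lift $\Xi$ to a vector field on $\Omega$. The matrix $\tilde C=[J_0C,\ J_1Ce_k]$ is upper triangular and nonsingular. It satisfies
$$\mathbf R\tilde C=[Z_k,\ w_k],\qquad J_1C=\tilde C\tilde H,\qquad \tilde H=\begin{bmatrix}H&0\\0&1\end{bmatrix},\qquad\|\tilde H\|\le\Lambda .$$
Define $F(R)\in\mathbb R^{n\times(k-1)}$ by
$$[0,\ 0,\ F]=[0,\ 0,\ \Xi,\ 0]\,\tilde C^{-1},$$
where each $0$ is a single column. Write $\partial_F$ for the derivative along $F$.

The matrix $\tilde C$ may be exponentially ill-conditioned in $k$. The point of the next lemma is that its condition number does not appear.

**Lemma 7.** *On $\Omega$,*
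$$|\operatorname{div}F-\operatorname{tr}\Xi'|\le4\Lambda\sum_{b=1}^{a}\psi_{b-1/2}\psi_{a-b}+3(k+1)\Lambda^2\psi_{a-1/2}, \tag{4.3}$$
$$|\partial_F\log\mathcal D|\le5n\Theta\,\psi_{a-1/2}, \tag{4.4}$$
$$|\partial_F\psi_a|\le2a\,\psi_a\,(\psi_a+2\Lambda\psi_{a-1/2}). \tag{4.5}$$

*Proof.* Fix a point of $\Omega$, and mark the values there by the superscript $0$. Put $S=\mathbf R\tilde C^0$. The first two columns of $S$ are constant, and the others are affine coordinates for $R$. The divergence is invariant under this change of coordinates.

Write $C=C^0T$. Then $T$ is the upper triangular matrix that orthonormalizes
$$V(S)=YC^0=\begin{bmatrix}S\tilde H^0\\ SJ_0\end{bmatrix}.$$
Also $\tilde C=\tilde C^0\tilde T$, with $\tilde T=[J_0T,\ \tilde H^0Te_k]$. At the fixed point $T=I$ and $\tilde T=I$. In the new coordinates the vector field is $[0,0,\Xi,0]\tilde T^{-1}$.

Let a dot denote the derivative at the fixed point in a direction $\dot S$, and let $\dot V$ be the derivative of $V(S)$. We have $\|\dot V\|_F\le\sqrt2\Lambda\|\dot S\|_F$ and
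$$\dot T+\dot T^T=-(V_k^T\dot V+\dot V^TV_k). \tag{4.6}$$
Since $\dot T$ is triangular, it follows that
$$\|\dot T\|_F\le2\Lambda\|\dot S\|_F,\qquad\|\dot{\tilde T}\|_F\le3\Lambda^2\|\dot S\|_F. \tag{4.7}$$
Next, $Z_k=SJ_0T$, and the first two columns of $\Pi Z_k$ vanish. Hence the derivative of $\hat Z$ is
$$\hat S+\hat Z\hat T,\qquad \hat S=\Pi\dot S(:,3{:}k),\qquad \hat T=\dot T(3{:}k,3{:}k). \tag{4.8}$$

*The divergence.* By (4.8), the derivative of the vector field is
$$[0,0,\Xi'[\hat S],0]+[0,0,\Xi'[\hat Z\hat T],0]-[0,0,\Xi,0]\,\dot{\tilde T}.$$
As a linear map of $\dot S$, the first term has trace $\operatorname{tr}\Xi'$. For the other two we use the inequality $|\operatorname{tr}(\Phi_1\Phi_2)|\le\|\Phi_1\|_*\|\Phi_2\|$ for linear maps, taking the norm of $\Phi_2$ from (4.7). In the second term, $\|\Phi_1\|_*$ is bounded by Lemma 6. In the third, $\Phi_1$ is left multiplication of $(k+1)\times(k+1)$ matrices by $[0,0,\Xi,0]$, so $\|\Phi_1\|_*=(k+1)\|\Xi\|_*$. This proves (4.3).

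*The density.* From now on $\dot S=[0,0,\Xi,0]$, so that $\|\dot V\|_*\le2\Lambda\|\Xi\|_*$. Let $V'(S)$ consist of the first $k-1$ columns of $V(S)$. Then
$$E=E'(S)\,T_{k-1},\qquad E'(S)=S\tilde H^0H^0-[A_0\ \ B_0]V'(S),$$
and $\|\dot E'\|_*\le3\Lambda^2\|\Xi\|_*$. By (4.6) and the symmetry of $E^TE$,
$$\partial_F\log\mathcal D=-n\operatorname{tr}(V_{k-1}^T\dot V')-\frac n{\varepsilon^2}\Big(\operatorname{tr}(E^T\dot E')-\operatorname{tr}(E^TE\,V_{k-1}^T\dot V')\Big).$$
Its modulus is at most
$$n\big(2\Lambda+3\nu\Lambda^2/\varepsilon+2\nu^2\Lambda\big)\|\Xi\|_*\le5n\Theta\|\Xi\|_* .$$
This proves (4.4).

*The power sum.* By (4.8),
$$\partial_F\psi_a=-2a\operatorname{tr}\big((\hat Z^T\hat Z+\tau I)^{-a-1}\hat Z^T(\Xi+\hat Z\hat T)\big).$$
The part of the trace containing $\Xi$ equals $\sum_i\sigma_i^2\mu_i^{-2a-1}\le\psi_a^2$. The other part has modulus at most $\psi_a\|\hat T\|\le2\Lambda\psi_a\psi_{a-1/2}$. This proves (4.5). ∎

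### 4.2 Moment bounds

For $0<b\le q$, let $N_b=\|\psi_b/n\|_{L^{q/b}}$. These norms are finite because $\tau>0$. Put $N_0=1$. By Lemma 5,
$$\theta:=\|\Theta\|_{L^{2q}}\le c_1^3\ell^2/\varepsilon .$$

**Lemma 8.** *For $a=1,\dots,q$,*
$$N_a\le4\sum_{b=1}^{a-1}(N_b+4\theta N_{b-1/2})N_{a-b}+40\,\theta N_{a-1/2}. \tag{4.9}$$

*Proof.* Let $\Psi=\psi_a^{q/a-1}$. We claim that
$$\mathbb E\big[\Psi\,(\operatorname{div}F+\partial_F\log\mathcal D)+\partial_F\Psi\big]=0. \tag{4.10}$$
For fixed $\tau$, each $\psi_b$ lies between two positive constants, and $\operatorname{tr}\Xi'$ is bounded. By Lemma 7, the integrand is then bounded by a polynomial in $\nu$, and so it is integrable.

To exclude boundary terms, consider
$$\omega=(k+1)\log\|Y\|_F^2-\log\det(Y^TY).$$
We have $\omega\ge\log\|Y\|_F^2\ge0$, and the sublevel sets of $\omega$ are compact subsets of $\Omega$. With $\dot V$ as in the proof of (4.4), $\partial_FY=\dot VC^{-1}$ and $\|C^{-1}\|_F=\|Y\|_F$. Thus $|\partial_F\omega|\le2(k+2)\|\dot V\|_*$, which is integrable.

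Take a smooth function $\chi$ of compact support that equals 1 near 0. The divergence of $\chi(\omega/j)\Psi\mathcal DF$ has integral zero over $\Omega$. Letting $j\to\infty$ gives (4.10), by dominated convergence.

By (4.5),
$$\partial_F\Psi\ge-2q\Psi(\psi_a+2\Lambda\psi_{a-1/2}).$$
Insert this inequality, (4.3), (4.4) and Lemma 6 in (4.10). Our choice of $d$ and $q$ gives
$$n-1-d-a-2q\ge n/4,\qquad 4d+3(k+1)+5n+4q\le10n .$$
We obtain
$$\frac n4\,\mathbb E[\Psi\psi_a]\le\mathbb E\Big[\Psi\Big(\sum_{b=1}^{a-1}(\psi_b+4\Theta\psi_{b-1/2})\psi_{a-b}+10n\Theta\psi_{a-1/2}\Big)\Big].$$
Now apply Hölder's inequality, with exponent $q/b$ for each $\psi_b$, exponent $2q$ for $\Theta$, and exponent $q/(q-a)$ for $\Psi$. Dividing by $n^2\|\Psi\|_{L^{q/(q-a)}}/4$ gives (4.9). ∎

We can now prove the main theorem.

**Theorem 2.** *There is an absolute constant $c_2$ with the following property. Let $n\ge12$, let $A_0,B_0$ and the unit vector $r_0$ be arbitrary, and let $r_{-1}=0$. Let $A,B$ be given by (4.1). Then, for every $t\ge1$,*
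$$\mathbb P\left(\max_{2\le k\le n/2}\|U_{k,2}^\dagger\|>\frac{c_2\,t\,\|L_0\|^3}{\varepsilon}\right)\le t^{-n/24}.$$

*Proof.* By the monotonicity in Lemma 1, it suffices to take $k=\lfloor n/2\rfloor$.

The Cauchy–Schwarz inequality gives $\psi_{b-1/2}^2\le\psi_b\psi_{b-1}$. Since $\psi_0\le n$, it follows that $N_{b-1/2}^2\le N_bN_{b-1}$. Put $x_b=N_b/\theta^{2b}$, so that $x_0=1$. Using (4.9) and $40\sqrt{x_ax_{a-1}}\le x_a/2+800x_{a-1}$, we find
$$x_a\le8\sum_{b=1}^{a-1}\big(x_b+4\sqrt{x_bx_{b-1}}\big)x_{a-b}+1600\,x_{a-1}.$$
Define $y_0=1$, $y_1=1600$, and $y_a=41\sum_{b=1}^{a-1}y_by_{a-b}$ for $a\ge2$. This sequence increases, and induction gives $x_a\le y_a$. It is a rescaled Catalan sequence:
$$y_a=1600^a\,41^{a-1}\,\frac1a\binom{2a-2}{a-1}\le513^{2a}.$$
Taking $a=q$ gives $\mathbb E\psi_q\le n(513\,\theta)^{2q}$, for every $\tau>0$.

Let $\hat\sigma=\sigma_{\min}(\hat Z)$. Let $\tau\downarrow0$ and use monotone convergence. Since $n^{1/(2q)}\le n^{12/n}\le12$,
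$$\|1/\hat\sigma\|_{L^{2q}}\le12\cdot513\,\theta. \tag{4.11}$$

It remains to restore the column $z_2=r_0/h_{21}$, where $h_{21}\le\Lambda$. Let $z=\xi z_2+[z_3,\dots,z_k]\hat x$. Then $\|z\|\ge\hat\sigma\|\hat x\|$ and $\|z\|\ge|\xi|/\Lambda-\|\hat x\|$. Hence $|\xi|+\|\hat x\|\le3\Lambda\|z\|/\hat\sigma$, and so $\|U_{k,2}^\dagger\|\le3\Lambda/\hat\sigma$.

By (4.11), Lemma 5 and the Cauchy–Schwarz inequality, the $L^q$ norm of $\|U_{k,2}^\dagger\|$ is at most $c_2\ell^3/\varepsilon$. Chebyshev's inequality for the $q$th moment, with $q\ge n/24$, finishes the proof. ∎

**Corollary 1.** *In the setting of Theorem 2, with probability at least $1-t^{-n/24}$, the following holds for all $k$ with $2\le k\le n/2-1$:*
$$\frac1{\|L\|}\ \le\ \rho_k\,\zeta(k)\ \le\ \frac{\sqrt2\,c_2\,t\,\|L_0\|^3\|L^{-1}\|}{\varepsilon}.$$
*The same bounds hold with $\zeta(k)$ replaced by the norm of the SOAR basis. Moreover, $U_{k,1}$ has at most one singular value below $\varepsilon/(c_2t\|L_0\|^3\|L^{-1}\|)$.*

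*Proof.* Almost surely $B$ is nonsingular. Combine Theorem 2 with Lemmas 1 and 2, noting that $\rho_k\le1\le\|L^{-1}\|$. ∎

*Remark 2.* Suppose that $B_0$ is nonsingular and $8\varepsilon\|L_0^{-1}\|\le1$. On the event (4.2) we then have $\|L^{-1}\|\le2\|L_0^{-1}\|$ and $\|L\|\le2\|L_0\|$. So the factors in Corollary 1 are controlled by the unperturbed data.

*Remark 3.* The perturbation in (4.1) is dense and nonsymmetric. It is a model for generic data, and we do not propose it as a step of an algorithm. A large $\zeta(k)$ weakens a bound such as that of Ravibabu (2019). It does not show that TOAR is unstable, since the mixed bound of Meerbergen & Pérez (2018) does not contain it.

## 5. Examples

The examples below are exact calculations. No floating point experiments are reported.

**Example 1 (the rate in Theorem 1 is attained).** Let $\varrho>1$. Take $M=I$, and take $K$ diagonal such that the eigenvalues of $X$ are the $n$ Chebyshev points of $\mathcal I$. Choose $f$ so that $r_0=(1,\dots,1)^T/\sqrt n$. There is no deflation up to step $n$. Discrete orthogonality of the Chebyshev polynomials allows $\Gamma=\sqrt{2k}$ and gives $\delta=|\mathcal I|/(2\sqrt2)$. For $6\le k\le n$, Theorem 1 yields
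$$c'k^{-3}\varrho^k-c''\le\|U_{k,2}^\dagger\|\le c''k^{5/2}\varrho^k ,$$
with positive constants that depend only on $\alpha,\beta,s_0,\omega_1,\omega_2$.

For an undamped system, $x(\omega)=(\omega^2-s_0^2)/(\omega^2+s_0^2)$, and
$$\varrho=\frac{\sqrt{\upsilon}+1}{\sqrt{\upsilon}-1},\qquad \upsilon=\min\left\{\frac{s_0^2+\omega_2^2}{s_0^2+\omega_1^2},\ \frac{\omega_2^2(s_0^2+\omega_1^2)}{\omega_1^2(s_0^2+\omega_2^2)}\right\}.$$
The two numbers in braces have product $\omega_2^2/\omega_1^2$. So the rate is smallest at $s_0=\sqrt{\omega_1\omega_2}$, where it equals $(\sqrt{\omega_2}+\sqrt{\omega_1})/(\sqrt{\omega_2}-\sqrt{\omega_1})$. No positive expansion point removes the exponential growth.

**Example 2 (the order $1/\varepsilon$ is optimal).** Let $A_0=0$, and let $B_0$ be orthogonal with $B_0r_0\perp r_0$. Then $\|L_0\|=1$. Let $\varepsilon\le1/16$. Removing from $L^2v_1$ its component along $v_1$ leaves a vector of $\mathcal K_3$ with blocks
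$$w=\Pi(A^2+B)r_0,\qquad z=Ar_0 .$$
On the event (4.2), $\|w\|\ge1/2$ and $\|z\|\le4\varepsilon$. By Lemma 1, $\|U_{k,2}^\dagger\|\ge1/(8\varepsilon)$ for $3\le k\le n$.

**Example 3 (the factor $\rho_k$ cannot be dropped).** Let $A_0=I$, $B_0=-I/4$ and $\varepsilon<1/44$. Then $(L_0-I/2)^2=0$ and $\|L_0-I/2\|=5/4$. On the event (4.2), we have $\|(I-2L)^2\|\le44\varepsilon$ and $\|L\|\le2$. Hence $\rho_{2j}\le(44\varepsilon)^j$, and Lemma 2 gives
$$\|U_{2j,1}^{-1}\|\ge\tfrac12(44\varepsilon)^{-j}\qquad(2j<n).$$
Thus $\zeta(k)$ and the norm of the SOAR basis can grow exponentially even for randomly perturbed data.

## 6. Conclusion

For $r_{-1}=0$ and in exact arithmetic, we have identified two sources of a large $\zeta_1$. The first is the convergence of GMRES on the linearization. It makes the upper block and the SOAR basis ill-conditioned, and it can survive random perturbation. The second is ill-conditioning of the lower block. This is exponential for mass- or stiffness-proportional damping, but a Gaussian perturbation of size $\varepsilon$ limits it to $O(1/\varepsilon)$ for all $k\le n/2$, with overwhelming probability. We have not treated perturbations that preserve the symmetry or sparsity of $M$, $D$ and $K$, and it would be useful to know whether Theorem 2 extends to them.
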